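# A Sharp Dwell Time Threshold for Sum-of-Norms Identification of Switched Systems With Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Identification with the minimum number of switches is commonly relaxed by minimizing the sum of the norms of the parameter jumps. This paper asks how long a system must remain in each mode for the unweighted relaxation to be exact. For noise-free data, $n$ parameters, independent standard Gaussian regressors and the Euclidean norm, we obtain the answer in closed form as $n\to\infty$. The first and last segments need $(\pi/4+1/2)n$ samples. A segment between two jumps with cosine $\rho<1$ needs $(\theta/\sin\theta)n$ samples, where $\cos\theta\,e^{\theta\tan(\theta/2)}=\rho$; for orthogonal jumps this is $\pi n/2$. The same thresholds hold for stable ARX systems of fixed order with $n$ white Gaussian inputs, one input lag and a fixed number of switches, when only the input gains switch and their norms stay between positive constants. For cosines bounded away from one, no other norm has a smaller threshold in the worst case over rotations of the parameters. Finally, for generic jumps and Gaussian regressors, the $\infty$-norm relaxation is exact with probability at most $n^{-n+o(n)}$, whatever the dwell time.**

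***Index Terms*—Convex relaxation, dwell time, hybrid systems, phase transitions, sparse signal recovery.**

## I. Introduction and Motivation

Ozay, Sznaier, Lagoa and Camps [1] formulated the identification of a switched affine system as the search for a consistent parameter sequence with as few jumps as possible. They solved this problem by a greedy algorithm for $\ell_\infty$ bounded noise. For other noise sets, and for multidimensional models, they replaced the number of jumps by the sum of their $\infty$-norms, followed by reweighting. Ohlsson, Ljung and Boyd [2] proposed a related sum-of-norms regularization. With $n$ parameters, generic regressors and no noise, the results of [1] show that the greedy algorithm succeeds once every segment has $n$ samples. It is natural to ask how much longer the segments must be for the relaxation to succeed.

Existing results do not determine this length. Sufficient conditions on the data can be obtained from block-sparse recovery [3], as noted in [1], from sparsity bounds for an $\ell_1$ variant [4], or from a network compatibility condition [5]. The consistency results of [6], [7] concern long records and approximate location of the switches. The analysis in [8] assumes that the whole vector is observed, in noise, at each instant, while here each instant supplies one equation. Sharp thresholds are known for total variation minimization with a dense Gaussian measurement matrix [9], [10], but in that setting each measurement involves the entire sequence. Change points with sample size proportional to dimension have recently been studied through sample weighting [11], which is a different estimator. To our knowledge, no sharp dwell time condition for the relaxation has been given.

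In the first part of the paper we find such a condition for the Euclidean norm, noise-free data and independent Gaussian regressors. The threshold is $\alpha n$, where $\alpha$ is explicit and lies between $1$ and $1.73$. It does not depend on the sizes of the jumps, and the number of switches may be exponential in $n$. We then extend the threshold to a class of ARX systems with switching input gains.

The probabilistic tool is Gordon's inequality [12], in the convex and multi-block forms developed in [13]–[15]. The main new step is the exact solution of the resulting variational problem. A single pair of curves in a Hilbert space supplies both a dual certificate above the threshold and a descent direction below it.

The second part concerns the choice of norm. We show that the Euclidean threshold is optimal in a worst-case sense, and that no dwell time guarantees exactness for the $\infty$-norm.

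## II. Preliminaries

*Notation and Definitions*

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$, $\langle x,y\rangle$ | Euclidean or Hilbert space norm, and inner product |
| $\nu$, $\nu'(d;x)$ | a norm, and its one-sided derivative at $d$ in the direction $x$ |
| $\mathbf 1_A$ | indicator function of $A$ |
| $\Delta v(t)$ | $v(t)-v(t-1)$ |
| w.h.p. | with probability at least $1-Ce^{-cn}$ |

The constants $C,c>0$ depend only on the tolerances $\gamma,\varepsilon$ of the statement in which they occur. Since $C$ may be enlarged, we always take $n$ large.

We consider noise-free switched models
$$y(t)=r(t)^Tp^*(t),\qquad t=1,\dots,T,\tag{1}$$
with $r(t),p^*(t)\in\mathbb R^n$. The horizon is divided into consecutive segments $I_i=[\tau_i,\tau_i']$, $i=0,\dots,k$, where $k\ge1$. Segment $I_i$ has $m_i$ samples, and $p^*(t)=p_i$ on it. The jumps $d_i=p_i-p_{i-1}$ are nonzero. Put
$$u_i=d_i/|d_i|\quad(1\le i\le k),\qquad u_0=u_{k+1}=0 .$$
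We call $I_0$ and $I_k$ *end segments*. The others are *interior*, and for these we put $\rho_i=u_i^Tu_{i+1}$.

*Definition 1:* For unit vectors $u,w$ with $u^Tw=\rho<1$, let $\theta\in(0,\pi)$ solve
$$\cos\theta\;e^{\theta\tan(\theta/2)}=\rho ,\tag{2}$$
and set $\alpha(u,w)=\theta/\sin\theta$. Set also
$$\alpha(u,u)=1,\qquad \alpha(u,0)=\alpha(0,u)=\frac\pi4+\frac12 .$$
The *threshold* of segment $I_i$ is $\alpha_i=\alpha(u_i,u_{i+1})$.

The left side of (2) has derivative
$$e^{\theta\tan(\theta/2)}\,\frac{\theta\cos\theta-\sin\theta}{1+\cos\theta}<0 .$$
It equals $1$ at $\theta=0$ and is below $-1$ at $\theta=2\pi/3$. Hence $\theta$ is unique, $\theta<2\pi/3$, and $1\le\alpha<3$. For unit vectors, $\alpha$ is a continuous decreasing function of $\rho\in[-1,1]$.

## III. Problem Statement

Given a norm $\nu$, the relaxation is
$$\min_p\ J_\nu(p)=\sum_{t=1}^{T-1}\nu\big(p(t+1)-p(t)\big)\quad\text{s.t.}\quad r(t)^Tp(t)=y(t)\ \ \forall t.\tag{3}$$
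For $\nu=\|\cdot\|_\infty$, this is the noise-free first iteration of algorithm (15) of [1], with the initial parameter left unpenalized. We call (3) *exact* if $p^*$ is its unique minimizer.

*Assumption 1:* The segments and parameters are deterministic, and the regressors are independent $N(0,I_n)$ vectors.

This describes a system with $n$ white inputs, one input lag and no autoregressive terms. Autoregressive terms are added in Section IV-D.

*Problem 1:* **[Dwell Time]** Under Assumption 1, find the segment lengths for which the Euclidean relaxation is exact w.h.p.

*Problem 2:* **[Choice of Norm]** Determine whether another norm allows shorter segments.

## IV. The Threshold of the Euclidean Relaxation

Throughout this section $\nu=|\cdot|$ and $J=J_\nu$.

### A. Certificates and Extremal Curves

*Definition 2:* A *path* from $u$ to $w$ on $[\tau,\tau']$ is a sequence with $v(\tau-1)=u$, $v(\tau')=w$ and $\Delta v(t)\in\mathbb R\,r(t)$ for $t\in[\tau,\tau']$. Its *energy* is $\sum_t|\Delta v(t)|^2$.

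The first lemma is the usual dual certificate argument. It holds for arbitrary regressors.

*Lemma 1:* Suppose that, for each $i$, the regressors of $I_i$ span the parameter space and $I_i$ carries a path from $u_i$ to $u_{i+1}$ with $|v(t)|<1$ for $\tau_i\le t<\tau_i'$. Then (3) is exact.

*Proof:* Concatenate the paths, so that $v(0)=v(T)=0$. If $p$ is feasible, then $\Delta v(t)^T(p(t)-p^*(t))=0$ for all $t$. Summation by parts gives
$$J(p)\ge\sum_t v(t)^T\Delta p(t+1)=\sum_t v(t)^T\Delta p^*(t+1)=J(p^*).$$
Equality forces $p$ to be constant on each segment. The spanning condition then gives $p=p^*$. ■

Thus each segment must steer a point from one jump direction to the next, moving only along the regressors and staying in the unit ball. The next lemma solves a continuous version of this problem. The variable $x$ represents time divided by $n$, and the $L^2$ component represents the randomness of the regressors.

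*Lemma 2:* Let $u$ be a unit vector, and let $w\ne u$ be a unit vector or zero. Put $\alpha=\alpha(u,w)$ and $H=\operatorname{span}\{u,w\}\oplus L^2[0,\alpha]$. There exist $\beta\in(0,4)$ and Lipschitz maps $\chi:[0,\alpha]\to[\frac12,1]$ and $z:[0,\alpha]\to H$, with $|z(x)|=1$, such that:

1. The $L^2$ component of $z(x)$, evaluated at $s$, is at least $1-2|x-s|$.
2. The curve
$$V(x)=u+\beta\Big(\int_0^x\chi(x')z(x')\,dx'-\chi\mathbf 1_{[0,x]}\Big)\tag{4}$$
satisfies $|V(x)|\le1$ and $V(\alpha)=w$.
3. The curve $h=z/\chi$ satisfies
$$\langle u,h(0)\rangle+\int_0^\alpha|h'(x)|\,dx-\langle w,h(\alpha)\rangle=0.\tag{5}$$

*Proof:* If $|w|=1$, take $\theta$ from (2), $x_*=\alpha$ and $\tilde w=w$. If $w=0$, take $\theta=\pi/2$, $x_*=\pi/4$ and $\tilde w=\sqrt2\,\mathbf 1_{[x_*,\alpha]}$. Put
$$\psi=\theta/2,\qquad\omega=\sin\theta,\qquad\lambda=1-\cos\theta,\qquad\beta=2\tan\psi .$$
Then $\sqrt{2\lambda}=2\sin\psi$ and $\lambda/\omega=\tan\psi$. In both cases $\omega x_*\le\theta$, the vector $\tilde w$ is a unit vector orthogonal to $L^2[0,x_*]$, and
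$$e^{-\lambda x_*}\langle u,\tilde w\rangle=\cos\theta .\tag{6}$$
For $|w|=1$, this identity is (2).

For $x\in[0,x_*]$, define a forward and a backward curve by
$$F(x)=e^{-\lambda x}u-\sqrt{2\lambda}\,e^{-\lambda(x-\cdot)}\mathbf 1_{[0,x]},$$
$$B(x)=e^{-\lambda(x_*-x)}\tilde w+\sqrt{2\lambda}\,e^{-\lambda(\cdot-x)}\mathbf 1_{[x,x_*]}.$$
Integration gives $|F|=|B|=1$, and (6) gives $\langle F,B\rangle=\cos\theta$. Consequently
$$z=\frac{B-F}{2\sin\psi},\qquad \tilde V=\frac{\sin(\theta-\omega x)F+\sin(\omega x)B}{\omega}$$
are unit vectors. Put $\chi(x)=\cos(\omega x-\psi)$. Since $\psi<\pi/3$, we have $\chi\ge\frac12$ and $\beta<4$.

Fix $s\in(0,x_*)$ and regard the values of $F(x)$ and $B(x)$ at $s$ as functions of $x$. They satisfy $F'=-\lambda F$ and $B'=\lambda B$, except that each jumps by $-2\sin\psi$ at $x=s$. The terms in $u$ and $\tilde w$ satisfy the same equations without jumps. Away from the jump,
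$$\tilde V'=-\big[\cos(\theta-\omega x)+\tan\psi\sin(\theta-\omega x)\big]F+\big[\cos\omega x+\tan\psi\sin\omega x\big]B .$$
Both brackets equal $\chi/\cos\psi$, so $\tilde V'=\beta\chi z$. The jump of $\tilde V$ at $x=s$ is
$$-2\sin\psi\,\frac{\sin(\theta-\omega s)+\sin\omega s}{\omega}=-\beta\chi(s).$$
Since $\tilde V(0)=u$, it follows that $\tilde V=V$ on $[0,x_*]$.

In $z$ the two jumps cancel, and $z'=\sin\psi\,(F+B)$. Therefore
$$\chi z'-\chi'z=\sin\psi\cos(\omega x-\psi)(F+B)+\cos\psi\sin(\omega x-\psi)(B-F)=\omega V .$$
Thus $|h'|=\omega/\chi^2$. Using also $F(0)=u$, we obtain
$$\int_0^{x_*}|h'|=\tan(\omega x_*-\psi)+\tan\psi,\qquad \langle u,h(0)\rangle=-\tan\psi.\tag{7}$$

If $|w|=1$, then $\omega x_*=\theta$. Hence $V(\alpha)=B(\alpha)=w$ and $\langle w,h(\alpha)\rangle=\tan\psi$, and (5) follows from (7).

If $w=0$, extend the maps to $[x_*,\alpha]$ by $z=z(x_*)$ and $\chi=1$. Since $\omega x_*=\psi$, (5) again follows from (7). Here $\beta=2$ and $V(x_*)=2\cdot\mathbf 1_{[x_*,\alpha]}-z(x_*)$. For $x\ge x_*$ and $\xi=\alpha-x$, formula (4) becomes
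$$V(x)=2\cdot\mathbf 1_{[x,\alpha]}-2\xi z(x_*).$$
The $L^2$ component of $z(x_*)$ equals $1$ on $[x_*,\alpha]$. Hence $|V(x)|^2=4\xi(1-\xi)\le1$ and $V(\alpha)=0$.

In both cases the $L^2$ component of $z(x)$ at $s$ is $\exp(-\lambda|\min(x,x_*)-\min(s,x_*)|)$. This proves item 1. ■

We will discretize these curves as follows. Given $K$, let $\delta=\alpha/K$ and
$$\Lambda_\ell=[(\ell-1)\delta,\ell\delta],\qquad e_\ell=\delta^{-1/2}\mathbf 1_{\Lambda_\ell},\qquad \ell=1,\dots,K.$$
Write $E=\operatorname{span}\{u,w\}$, and let $\Pi$ be the orthogonal projection of $H$ onto $H_K=E\oplus\operatorname{span}\{e_1,\dots,e_K\}$. Lemma 4 in the Appendix transfers configurations in $H_K$ to random subspaces of $\mathbb R^n$.

### B. Exact Recovery Above the Threshold

By (16) in the Appendix, a fixed set of at most $n/16$ Gaussian regressors w.h.p. forms a matrix with condition number at most $2$. On this event, any increments $\Delta_t\in\mathbb R\,r(t)$ on that set, with sum $X$, satisfy
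$$\Big|\sum_{s\le t}\Delta_s\Big|\le2|X|\quad\forall t,\qquad \tfrac12|X|\le\Big(\sum_t|\Delta_t|^2\Big)^{1/2}\le2|X|.\tag{8}$$

*Lemma 3:* Let Assumption 1 hold and let $\gamma,\varepsilon\in(0,1)$. Let $u$ be a unit vector, and $w$ a unit vector or zero. An interval with at least $(\alpha(u,w)+\gamma)n$ samples w.h.p. carries a path from $u$ to $w$ with $|v(t)|\le1+\varepsilon$. The path can be taken to have energy at most $768$ and to move only during the first $4n$ samples.

*Proof:* If $w=u$, take the constant path. Otherwise let $K=\lceil768/\varepsilon^2\rceil$ and
$$Y_\ell=\Pi\big(V(\ell\delta)-V((\ell-1)\delta)\big).$$
By (4),
$$Y_\ell=\beta_\ell\big(\sqrt\delta\,\bar z_\ell-e_\ell\big),\qquad \beta_\ell=\beta\delta^{-1/2}\int_{\Lambda_\ell}\chi\le4\sqrt\delta,$$
where $\bar z_\ell$ is a weighted average of $\Pi z$ over $\Lambda_\ell$. Thus $Y_\ell/\beta_\ell$ lies within $\sqrt\delta$ of the unit vector $-e_\ell$, which gives
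$$\langle-e_\ell,Y_\ell\rangle\ge\sqrt{1-\delta}\,|Y_\ell|,\qquad|Y_\ell|\le8\sqrt\delta.\tag{9}$$

Let $\mathcal K$ be the compact convex set of all $X\in(\mathbb R^n)^K$ such that
$$\sum_\ell X_\ell=w-u,\qquad|u+X_1+\dots+X_\ell|\le1,\qquad|X_\ell|\le8\sqrt\delta\quad\forall\ell .$$
Take any orthonormal frame $f_1,\dots,f_K$ in $E^\perp\subset\mathbb R^n$. The isometry from $H_K$ that fixes $E$ and sends $-e_\ell$ to $f_\ell$ maps $(Y_\ell)$ to a point $X\in\mathcal K$. By (9), this point satisfies $f_\ell^TX_\ell\ge\sqrt{1-\delta}\,|X_\ell|$.

Form $K$ consecutive blocks of $m'=\lfloor(\alpha+\gamma)n/K\rfloor\le n/16$ samples. The spans of their regressors are independent uniformly distributed subspaces of codimension $n-m'$. For large $n$,
$$\sqrt{1-m'/n}\le\sqrt{1-\delta}-\gamma/(4K).$$
By Lemma 4, w.h.p. some $X\in\mathcal K$ has each $X_\ell$ in the span of block $\ell$.

Expanding each $X_\ell$ in the regressors of its block gives a path, which we keep constant after the last block. By (8), its norms are at most $1+16\sqrt\delta\le1+\varepsilon$, and its energy is at most $256K\delta\le768$. ■

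To remove the excess $\varepsilon$, we first move both endpoints into the ball by random projections. This is the randomized Kaczmarz iteration [16].

*Theorem 1:* Let Assumption 1 hold and let $\gamma\in(0,1)$. If
$$m_i\ge(\alpha_i+\gamma)n\qquad\text{for all } i,$$
then the Euclidean relaxation is exact with probability at least $1-Cke^{-cn}$, where $C,c>0$ depend only on $\gamma$.

*Proof:* Each segment spans $\mathbb R^n$ almost surely. It therefore suffices to construct, w.h.p., the path required by Lemma 1 on one segment. Write $u,w$ for its endpoints. Reversing time if necessary, assume $|u|=1$.

*Entry.* On the first $\lfloor\gamma n/16\rfloor$ samples, start from $u$ and let $v(t)$ be the projection of $v(t-1)$ onto $r(t)^\perp$. Each step multiplies $|v|^2$ by $1-Z_t$. The $Z_t$ are independent, and each is distributed as a squared coordinate of a uniform unit vector.

Since $\mathbb EZ_t=1/n$ and $\mathbb EZ_t^2\le3/n^2$, the Paley–Zygmund inequality gives $\mathbb P(Z_t\ge1/(2n))\ge1/12$. By Hoeffding's inequality, w.h.p. this happens at least $\gamma n/400$ times. The final norm is then at most $e^{-\gamma/1600}$.

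Let $0<\varepsilon<1-e^{-\gamma/1600}$. Stop the iteration at a point $u'$ of norm exactly $1-\varepsilon$, shortening the last step if needed, and stay there for the rest of the entry part. Every step, full or shortened, lowers $|v|^2$ by at least $|\Delta v|^2$. Hence, during the entry part,
$$|v(t)|^2+\sum_{s=\tau_i}^t|\Delta v(s)|^2\le1.\tag{10}$$
The first step is nonzero almost surely, so $|v(t)|<1$ there. By (8) and (10), w.h.p. $|u'-u|\le2\sqrt{2\varepsilon}$.

*Exit.* If $|w|=1$, run the same construction backwards from $w$ on the last $\lfloor\gamma n/16\rfloor$ samples, obtaining $w'$. If $w=0$, there is no exit part and we put $w'=0$.

*Middle.* The vectors $\hat u=u'/(1-\varepsilon)$ and $\hat w=w'/(1-\varepsilon)$ lie within $4\sqrt\varepsilon$ of $u$ and $w$. By uniform continuity of $\alpha$ in $\rho$, we can fix $\varepsilon$, depending only on $\gamma$, so that $\alpha(\hat u,\hat w)\le\alpha(u,w)+\gamma/4$.

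The remaining samples number at least $(\alpha(\hat u,\hat w)+\gamma/2)n$ and are independent of $u',w'$. Apply Lemma 3 conditionally and multiply the resulting path by $1-\varepsilon$. This joins $u'$ to $w'$ with norms at most $1-\varepsilon^2$.

A union bound over the segments completes the proof. ■

### C. Failure Below the Threshold

*Theorem 2:* Let Assumption 1 hold and let $\gamma\in(0,1)$. Suppose that some segment with $u_i\ne u_{i+1}$ satisfies
$$m_i\le(\alpha_i-\gamma)n .$$
Then w.h.p. $p^*$ is not a minimizer of the Euclidean relaxation, whatever the lengths of the other segments.

*Proof:* Write $u=u_i$, $w=u_{i+1}$ and $\alpha=\alpha_i$. Reversing time if necessary, assume $|u|=1$. Put $K=\lceil600/\gamma\rceil$ and $\eta=\gamma/100$. Divide $I_i$ into $K$ consecutive blocks of sizes
$$n_\ell\le m_i/K+1\le(\alpha-\gamma/2)n/K .$$

Suppose that $X_\ell$ is orthogonal to the regressors of block $\ell$, for each $\ell$. Adding $sX_\ell$ to $p^*$ on block $\ell$ preserves feasibility. The right derivative of $J$ at $s=0$ is at most
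$$D(X)=\langle u,X_1\rangle+\sum_{\ell<K}|X_{\ell+1}-X_\ell|-\langle w,X_K\rangle.\tag{11}$$
There is equality if no block is empty, and otherwise the bound follows from the triangle inequality. It suffices to find such an $X$ with $D(X)<0$.

Choose $x_\ell\in\Lambda_\ell$ with $x_1=0$ and $x_K=\alpha$, and put
$$h_\ell=\Pi h(x_\ell)+\eta\,\frac{w-u}{|w-u|}\in H_K .$$
Since $\Pi$ is an orthogonal projection fixing $u$ and $w$, (5) gives
$$D(h_1,\dots,h_K)\le-\eta|w-u|,\qquad|h_\ell|\le3.\tag{12}$$
Moreover $|h_\ell|\le(1+\eta)/\chi(x_\ell)$. Item 1 of Lemma 2 gives $\langle e_\ell,h_\ell\rangle\ge\sqrt\delta(1-2\delta)/\chi(x_\ell)$. Since $\delta\le\gamma/200$ and $\alpha<3$,
$$\frac{\langle e_\ell,h_\ell\rangle}{|h_\ell|}\ge\sqrt\delta\,\frac{1-2\delta}{1+\eta}\ge\sqrt{\frac{\alpha-\gamma/4}{K}}\ge\sqrt{\frac{n_\ell}{n}}+\frac{\gamma}{16\sqrt K}.\tag{13}$$

Consider the compact convex set
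$$\mathcal K=\{X\in(\mathbb R^n)^K:\ |X_\ell|\le3\ \ \forall\ell,\ \ D(X)\le-\eta|w-u|\}.$$
For every orthonormal frame $(f_\ell)$ in $E^\perp$, the isometry fixing $E$ and sending $e_\ell$ to $f_\ell$ maps $(h_\ell)$ into $\mathcal K$. By (13), Lemma 4 applies to the orthogonal complements of the spans of the blocks. It supplies the required $X$ w.h.p. ■

*Remark 1:* The restriction $u_i\ne u_{i+1}$ is needed. If the two directions coincide, the constant path is available on $I_i$ for any $m_i$. The inequality in the proof of Lemma 1 then shows that $p^*$ is w.h.p. a minimizer when the other segments are long enough.

*Remark 2:* Suppose that every segment has at least $n$ samples. The identifiability conditions of [1, Theorem 2] then hold almost surely, so the greedy algorithm finds the switches. In the situation of Theorem 2, however, every minimizer of (3) has a false switch, because $p^*$ is the only feasible sequence constant on all segments. Thus $\alpha_i$ is the factor in dwell time lost by the relaxation.

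*Remark 3:* Fix regressors that span $\mathbb R^n$. Add noise of norm at most $\epsilon$ to the outputs, and allow residuals of norm at most $\epsilon$ in (3). Every noise-free feasible sequence remains feasible. Hence, as $\epsilon\to0$, the noisy minimizers stay bounded and accumulate only at minimizers of (3). They converge to $p^*$ on the event of Theorem 1, and stay away from $p^*$ on the event of Theorem 2.

### D. Extension to Models With Autoregressive Terms

Consider now
$$y(t)=a_0+\sum_{j=1}^{n_a}a_jy(t-j)+b_i^Tg(t),\qquad t\in I_i,\tag{14}$$
where $g(t)\in\mathbb R^n$ is the input applied at time $t-1$. Only the input gains switch, as happens with actuator faults. The relaxation is not given this information. It uses the full regressor
$$r(t)=(\varphi(t),g(t)),\qquad\varphi(t)=(1,y(t-1),\dots,y(t-n_a)),$$
and lets all $n+n_a+1$ coefficients vary.

*Theorem 3:* Let the $g(t)$ be independent $N(0,I_n)$ vectors, and let the segments and gains be deterministic. Fix $\gamma\in(0,1)$, $k$, $n_a$, the initial outputs, coefficients $a_j$ for which the recursion is asymptotically stable, and bounds $0<b_-\le|b_i|\le b_+$. Under the respective conditions on the segments, the conclusions of Theorems 1 and 2 hold for (14) with probability tending to one as $n\to\infty$.

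*Proof:* The jumps have zero $\varphi$ components. The descent direction of Theorem 2, built from the $g(t)$ and padded with zeros, therefore proves failure.

For recovery, fix a segment and apply the construction of Theorem 1 to the $g(t)$. The resulting path moves only on a deterministic set $\mathcal T$ of at most $5n$ instants. For its middle part, choose the path of least energy among those that move only on $\mathcal T$ and have norms at most $1-\varepsilon^2$. The whole path $v$ then depends only on the lines $\mathbb R\,g(t)$, and its energy is at most $770$.

*Lifting the path.* Write $\Delta v(t)=\kappa_tg(t)$, and put $M(A)=\sum_{t\in A}\kappa_t\varphi(t)$ for each interval $A\subset I_i$. The outputs are Gaussian with bounded means and variances. With probability tending to one, therefore, $\|\varphi(t)\|_\infty\le\log n$ and $|g(t)|^2\ge n/2$ on $\mathcal T$.

Condition on all inputs up to their signs. Then $\kappa_t$ is a fixed number times the independent random sign of $g(t)$, while $\varphi(t)$ depends only on earlier signs. The terms $\kappa_t\varphi(t)\mathbf 1\{\|\varphi(t)\|_\infty\le\log n\}$ are thus bounded martingale differences. Azuma's inequality and a union bound over the $O(n^2)$ distinct sets $A\cap\mathcal T$ give, with probability tending to one,
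$$|M(A)|^2\le\frac{2(n_a+1)\log^4n}{n}\sum_{t\in A}|\Delta v(t)|^2\qquad\text{for all }A.\tag{15}$$

Give $v(t)$ the $\varphi$ component $M([\tau_i,t])$ in the entry and middle parts, and $-M((t,\tau_i'])$ in the exit part. By (10), its time reversal and (15), the lifted points of the entry and exit parts have norm less than one, except at the endpoints of the segment. In the middle their norms are at most $1-\varepsilon^2+o(1)$. All increments are multiples of $r(t)$, apart from a mismatch $(M(I_i),0)$, of norm $o(1)$, at the end of the middle part.

*Removing the mismatch.* Let $R$ have as columns the full regressors at $N=\lfloor(1+\gamma/2)n\rfloor$ consecutive middle instants. We claim that, with probability tending to one, $R$ has full row rank and bounded condition number. Given the claim, add the increments whose coefficients are $-R^T(RR^T)^{-1}(M(I_i),0)$. They cancel the mismatch and their partial sums are $o(1)$, so Lemma 1 applies.

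To prove the claim, rotate the inputs so that $b_i$ lies along the first axis. Let $\Xi$ consist of the rows of $R$ corresponding to $(\varphi,g_1)$, and let $G$ consist of the other rows. Then $G$ is standard Gaussian and independent of $\Xi$.

By the law of large numbers for stable autoregressions, $\Xi\Xi^T/N$ approaches the stationary second moment matrix of $(\varphi,g_1)$. This matrix is bounded and positive definite, uniformly for $|b_i|\in[b_-,b_+]$. Apply (16) to $G$, and to the projection of $G^T$ onto the orthogonal complement of the row space of $\Xi$. This gives $\|R\|=O(\sqrt n)$ and
$$|\Xi^Tx+G^Tx'|\ge\sqrt n\,\max\{c_1|x'|,\ c_1|x|-C_1|x'|\}\qquad\forall x,x',$$
with $c_1,C_1>0$ independent of $n$. The right side is at least a constant times $\sqrt n\,|(x,x')|$, which proves the claim. ■

## V. Relaxations Based on Other Norms

### A. Worst-Case Optimality of the Euclidean Norm

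Replacing all $p_i$ by $Up_i$, with $U$ orthogonal, does not change the thresholds. Theorem 1 therefore applies equally to every such rotation of a system. The next result shows that no norm can offer this guarantee with shorter segments.

*Theorem 4:* Assume the hypotheses of Theorem 2, and assume that $\rho_i\le1-\gamma$ if the short segment is interior. For every norm $\nu$ on $\mathbb R^n$ there is a deterministic orthogonal matrix $U$ with the following property. For data generated by $Up^*$, w.h.p. the sequence $Up^*$ is not a minimizer of (3). The constants do not depend on $\nu$.

*Proof:* Keep the notation of Theorem 2, and embed $H_K$ isometrically in $\mathbb R^n$, fixing $E$. For the rotated system, (11) is replaced by the convex function
$$D_U(X)=\nu'(Ud_i;X_1)+\sum_{\ell<K}\nu(X_{\ell+1}-X_\ell)+\nu'(Ud_{i+1};-X_K).$$
The last term is absent for an end segment. Note that $D_U$ depends on $U$ only through its restriction to $E$.

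Let $U$ be Haar distributed. Then $\mathbb E\,\nu(Ux)=\bar\nu|x|$ for some $\bar\nu>0$. Dominated convergence gives $\mathbb E\,\nu'(Ud;Ux)=\bar\nu\,d^Tx/|d|$. Put $Q=D_U(Uh_1,\dots,Uh_K)$ and $\zeta=\eta\sqrt\gamma$. Since $|w-u|\ge\sqrt\gamma$, (12) gives
$$\mathbb EQ=\bar\nu\,D(h_1,\dots,h_K)\le-\bar\nu\zeta .$$

We next bound the second moment of $Q$. Let $L=\max_{|x|=1}\nu(x)$ and $g\sim N(0,I_n)$. A supporting functional at a maximizer shows that $\mathbb E\nu(g)\ge L\sqrt{2/\pi}$. The Gaussian Poincaré inequality gives $\operatorname{Var}\nu(g)\le L^2$. Hence $\mathbb E\nu(g)^2\le3(\mathbb E\nu(g))^2$, and polar coordinates give $\mathbb E\nu(Ux)^2\le3\bar\nu^2|x|^2$.

Since $|\nu'(d;x)|\le\nu(x)$ and $|h_\ell|\le3$, we obtain $(\mathbb EQ^2)^{1/2}\le6\sqrt3K\bar\nu$. By the Cauchy–Schwarz inequality,
$$\mathbb P(Q\le-\bar\nu\zeta/2)\ge c_0:=\zeta^2/(432K^2).$$

Fix a value of $U|_E$ for which the conditional probability is at least $c_0$. Conditionally, the vectors $f_\ell=Ue_\ell$ form a uniform frame in $(UE)^\perp$. By (13), Lemma 4 applies to
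$$\mathcal K=\{X:\ |X_\ell|\le3\ \ \forall\ell,\ \ D_U(X)\le-\bar\nu\zeta/2\}.$$
It yields a feasible descent direction w.h.p., for any orthogonal extension of the chosen $U|_E$. ■

### B. The ∞-Norm

The choice $\nu=\|\cdot\|_\infty$ is motivated in [1, Lemma 2] by a convex envelope property. For this norm there is an obstruction that does not depend on dwell time.

*Theorem 5:* Let $\nu=\|\cdot\|_\infty$ and let the regressors be arbitrary. Suppose that $d_i$ has a unique entry of largest modulus, with index $j$.

1. If (3) is exact, then $|r_j(t)|>\sum_{l\ne j}|r_l(t)|$ at both $t=\tau_i-1$ and $t=\tau_i$.
2. If $i=1$ and $p^*$ is a minimizer, then some nonzero regressor of $I_0$ satisfies $|r_j(t)|\ge\sum_{l\ne j}|r_l(t)|$.

Under Assumption 1, exactness therefore has probability at most $q_n^2$. If $i=1$, then $p^*$ is a minimizer with probability at most $m_0q_n$. Here
$$q_n=\frac{\pi^{-(n-1)/2}}{\Gamma((n+1)/2)}=n^{-n/2+o(n)}.$$

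*Proof:* Suppose that the inequality in item 1 fails at $t=\tau_i$. Then there is a vector $x\perp r(t)$ with $x_j=\operatorname{sign}((d_i)_j)$ and $\|x\|_\infty=1$. Replace $p^*(t)$ by $p^*(t)-sx$, with $s>0$ small. The cost of the jump $d_i$ falls by $s$, and the cost of the following difference rises by at most $s$. Hence $p^*$ is not the unique minimizer. At $t=\tau_i-1$, use $p^*(t)+sx$ instead.

For item 2, the optimality conditions give a path on $I_0$ with $\|v(t)\|_1\le1$. It runs from $0$ to the unique subgradient $e$ of $\|\cdot\|_\infty$ at $d_1$, which is a signed $j$th coordinate vector. At the first $t$ with $v(t)=e$, we have $v(t-1)=e+\kappa r(t)$ with $\kappa r(t)\ne0$. Thus
$$1\ge\|v(t-1)\|_1\ge1-|\kappa||r_j(t)|+|\kappa|\sum_{l\ne j}|r_l(t)|,$$
as claimed.

Finally, the $\ell_1$ ball of radius $s$ in $\mathbb R^{n-1}$ has volume $(2s)^{n-1}/(n-1)!$. Bounding the Gaussian density by its maximum gives
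$$\mathbb P\Big(|r_j|\ge\sum_{l\ne j}|r_l|\Big)\le\Big(\frac2\pi\Big)^{(n-1)/2}\frac{\mathbb E|r_j|^{n-1}}{(n-1)!}=q_n .$$
The last step uses $\mathbb E|r_j|^{n-1}=2^{(n-1)/2}\Gamma(n/2)/\sqrt\pi$ and the duplication formula. ■

## VI. Examples

Table I lists some values of the threshold.

**TABLE I: Threshold Dwell Time Divided by $n$**

| Segment | End | $\rho\to1$ | $\rho=\frac12$ | $\rho=0$ | $\rho=-\frac12$ | $\rho=-1$ |
|---|---|---|---|---|---|---|
| $\alpha$ | $\frac\pi4+\frac12\approx1.285$ | $1$ | $\approx1.44$ | $\frac\pi2\approx1.571$ | $\approx1.66$ | $\approx1.728$ |

*Example 1:* Suppose that successive faults affect disjoint groups of actuators. Consecutive jumps are then orthogonal, and the critical time between faults is $\pi n/2$, independently of their severity.

*Example 2:* A system alternating between two modes has $\rho_i=-1$, which is the hardest case. Under Assumption 1, segments of length $1.7n$ make the Euclidean relaxation fail w.h.p. as soon as there are two switches. On the other hand, for any given system, segments of length at least $1.73n$ give exactness with probability at least $1-Cke^{-cn}$.

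*Example 3:* Consider any single-input switched affine ARX system driven by a $\pm1$ signal. Suppose that the unique largest entry of some jump is an input coefficient. The corresponding regressor entry has modulus one, as does the constant entry. By Theorem 5, the unweighted $\infty$-norm relaxation is not exact for any such input or dwell time.

*Example 4:* Under Assumption 1 with $n=20$, we have $q_n<2\cdot10^{-11}$. For a generic first jump, the first segment needs more than $10^{10}$ samples before $p^*$ can be even one of the minimizers of the $\infty$-norm relaxation with probability $1/2$.

## VII. Conclusions and Future Work

For noise-free data and independent Gaussian regressors, the Euclidean sum-of-norms relaxation has a sharp dwell time threshold. It is determined segment by segment, by the angle between adjacent jumps. For angles bounded away from zero, no norm improves on it in the worst case over rotations. The threshold persists in the presence of fixed stable autoregressive dynamics when only the input gains switch. The $\infty$-norm relaxation can fail at every dwell time.

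We have not determined the threshold when the poles switch, or when the regressor contains many delays of one input. The results also leave open how much of the gap between $n$ and $\alpha n$ is recovered by the reweighting iterations of [1].

## Appendix: Background Results on Gaussian Comparison

We use three published facts.

First, the singular values of an $N\times m$ standard Gaussian matrix, with $m\le N$, lie in
$$\big[\sqrt N-\sqrt m-s,\ \sqrt N+\sqrt m+s\big]\tag{16}$$
with probability at least $1-2e^{-s^2/2}$ [17].

Second, a standard Gaussian vector $g$ and a closed set $\mathcal A$ of positive measure satisfy [18]
$$\mathbb P(\operatorname{dist}(g,\mathcal A)>s)\le e^{-s^2/4}/\mathbb P(g\in\mathcal A).\tag{17}$$

Third, let $\Phi(\mu,X)$ and $\Psi(\mu,X)$ be continuous centered Gaussian processes on a product of compact sets. Suppose that
$$\mathbb E\,\Phi(\mu,X)\Phi(\mu',X')\ge\mathbb E\,\Psi(\mu,X)\Psi(\mu',X'),$$
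with equality whenever $\mu=\mu'$. Gordon's inequality [12], extended from finite index sets by approximation, gives
$$\mathbb P\big(\max_\mu\min_X\Phi>0\big)\le\mathbb P\big(\max_\mu\min_X\Psi>0\big).\tag{18}$$

The next lemma is a feasibility form of the multi-block comparison of [14], [15]. We include a proof for completeness.

*Lemma 4:* Fix $K$, $\sigma>0$ and $c_0\in(0,1]$. Let $E\subset\mathbb R^n$ be a subspace of dimension at most two, let $\mathcal K\subset(\mathbb R^n)^K$ be compact and convex, and let $0\le n_\ell\le n$ be integers. Let $(f_\ell)_{\ell=1}^K$ be a uniformly distributed orthonormal frame in $E^\perp$. Suppose that, with probability at least $c_0$, some $X\in\mathcal K$ satisfies
$$f_\ell^TX_\ell\ge\big(\sqrt{n_\ell/n}+\sigma\big)|X_\ell|\qquad\forall\ell.$$
Let $S_\ell$ be independent uniformly distributed subspaces of codimension $n_\ell$. Then $\mathcal K$ meets $S_1\times\dots\times S_K$ with probability at least $1-Ce^{-cn}$, where $C,c>0$ depend only on $K,\sigma,c_0$.

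*Proof:* Write $S_\ell=\ker G_\ell$, with $G_\ell$ an $n_\ell\times n$ standard Gaussian matrix. Take further independent standard Gaussians $\zeta_\ell\in\mathbb R$, $g_\ell\in\mathbb R^n$ and $\xi_\ell\in\mathbb R^{n_\ell}$. For $X\in\mathcal K$ and $|\mu_\ell|\le1$, put
$$\Phi=\sum_\ell\big(\mu_\ell^TG_\ell X_\ell+\zeta_\ell|\mu_\ell||X_\ell|\big),\qquad\Psi=\sum_\ell\big(|X_\ell|\,\xi_\ell^T\mu_\ell-|\mu_\ell|\,g_\ell^TX_\ell\big).$$
The difference of the covariances is
$$\sum_\ell\big(|\mu_\ell||\mu_\ell'|-\mu_\ell^T\mu_\ell'\big)\big(|X_\ell||X_\ell'|-X_\ell^TX_\ell'\big)\ge0,$$
and it vanishes when $\mu=\mu'$. Thus (18) applies.

If $\mathcal K$ misses $\prod_\ell S_\ell$, then the compact convex set $\{(G_\ell X_\ell)_\ell:X\in\mathcal K\}$ is strictly separated from zero. If in addition all $\zeta_\ell\ge0$, then $\max\min\Phi>0$. Hence
$$\mathbb P\Big(\mathcal K\cap\prod_\ell S_\ell=\emptyset\Big)\le2^K\,\mathbb P(\max\min\Psi>0).\tag{19}$$

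Realize $(f_\ell)$ by applying the Gram–Schmidt process to the projections of the $g_\ell$ onto $E^\perp$. Then $\max_\ell|g_\ell/\sqrt n-f_\ell|\to0$ in probability, at a rate depending only on $K$. Let $\mathcal A$ be the closed set of all $(g_\ell)$ for which some $X\in\mathcal K$ satisfies
$$g_\ell^TX_\ell\ge\big(\sqrt{n_\ell}+\tfrac23\sigma\sqrt n\big)|X_\ell|\qquad\forall\ell.$$
For large $n$, this set has probability at least $c_0/2$.

By (16) and (17), with probability at least $1-Ce^{-cn}$, the tuple $(g_\ell)$ is within $\sigma\sqrt n/3$ of $\mathcal A$, and $|\xi_\ell|\le\sqrt{n_\ell}+\sigma\sqrt n/3$ for all $\ell$. On this event some $X\in\mathcal K$ has $g_\ell^TX_\ell\ge|\xi_\ell||X_\ell|$ for all $\ell$. Then $\Psi(\mu,X)\le0$ for every $\mu$, and (19) completes the proof. ■
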